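# Nonconvex integer quadratic programming with O(n) constraints in time (C log D)ⁿ by Branch and Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of an arbitrary quadratic function over a box in $\mathbb R^n$ with $D^n$ integer points, subject to integrality and $m$ linear inequalities. We give a randomized Branch and Bound method with running time $C^n(2+m/n)^{\lfloor n/2\rfloor}(\log D)^n$, up to a polynomial of fixed degree in the input size, where $C$ is an absolute constant. For $m=O(n)$ a deterministic version takes time $2^{O(n)}(\log D)^n$, up to the same kind of factor. Both bounds use the recent single-exponential algorithm for integer linear programming as a subroutine. For $m\le nD^{2-\delta}$, the method is therefore exponentially better than complete enumeration once $D$ exceeds a constant depending only on $\delta>0$. The first bound also holds for the number of vertices of the integer hull, whatever the size of the coefficients.

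**Keywords:** Nonconvex integer quadratic programming; Branch and Bound; Complete enumeration; Integer hull

## 1. Introduction

Branch and Bound is the usual method for nonconvex integer programs, but few worst case guarantees separate it from complete enumeration. Zhu [19] gave one for separable quadratic objectives. On a box with $D$ integer values per variable, his method examines $D^{\,n-\Theta(2^{-n})}$ sub-boxes instead of $D^n$ points. He asked for provably better methods for the general nonconvex problem.

Much more is now known in fixed dimension. Del Pia and Weismantel [6] solved the planar problem in polynomial time. Ari and Hildebrand [1] did so for bounded problems in every fixed dimension, with a power of the encoding length of the coefficients that grows with $n$. Lokshtanov [12] gave an algorithm parameterized by $n$ and the largest coefficient, and Herrmann [9] proved W[1]-hardness in $n$ alone. These bounds do not improve on $D^n$ when $D$ is fixed and $n$ grows. Williams' method [18] does, for small coefficients and no constraints, but its base is still a power of $D$. To our knowledge, no bound was known whose base is independent of $n$ and of the coefficients and is smaller than every power of $D$.

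We prove such a bound for the problem

$$
(QP)\qquad \min\ f(x)=x^TQx+c^Tx\quad\text{s.t.}\quad a_j^Tx\le b_j,\ j=1,\dots,m,\qquad x\in X\cap\mathbb Z^n .
$$

Here $X=[l_1,u_1]\times\dots\times[l_n,u_n]$ with $l_i<u_i$, all data are integers, and $Q$ is any symmetric matrix. Define $D\ge2$ by $D^n=|X\cap\mathbb Z^n|$, and let $L$ be the input size. Logarithms are to base 2, and $C$ denotes absolute constants. We solve $(QP)$ in randomized time

$$
C^n\,(2+m/n)^{\lfloor n/2\rfloor}\,(\log D)^n\,L^{O(1)}. \tag{1}
$$

Without the last factor, (1) also bounds the number of vertices of the integer hull. The classical bound of Cook et al. [5] is $2m^n(6n^2\varphi)^{n-1}$, where $\varphi$ is the size of an inequality. Refinements such as [17] retain a factor $n^{\Theta(n)}$.

We use the following two algorithms.

* **Integer linear programming.** A program with $n$ variables and size $L$ can be solved deterministically in time $2^{O(n)}L^{O(1)}$ [10]. This is a recent preprint. With the randomized algorithm of Reis and Rothvoss [15] in its place, our algorithms become randomized and their time bounds gain a factor $(\log 2n)^{O(n)}$.
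* **Sampling.** Given a full-dimensional rational polytope and $\eta>0$, one can generate a random rational point of it in time polynomial in its size and $1/\eta$. The point falls in any given convex subset with probability at least the relative volume of that subset minus $\eta$ [7].

Branching on the binary order of magnitude of the slacks goes back to [8,5]. Covering the feasible points by small symmetric pieces and solving a discrete convex-like problem on each is the strategy of [1], and we keep it. What is new is that both the number of pieces and the work on each piece are single-exponential in $n$.

Section 2 defines the branch method and counts the pieces. Section 3 gives the algorithm and its complexity. Section 4 gives a deterministic version and two examples.

## 2. Branch method

We may assume that no $a_j$ is zero. Append the $2n$ bounds defining $X$ to the constraints, so that there are $N=m+2n$ in all. Put

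$$
s_j(y)=b_j+\tfrac12+\varepsilon^j-a_j^Ty,\qquad P=\{y\in\mathbb R^n: s_j(y)\ge0,\ j=1,\dots,N\}.
$$

As in the usual lexicographic perturbation, $\varepsilon\in(0,\frac12)$ is a rational of polynomial size, so small that no $n+1$ of the $s_j$ have a common zero. The integer points of $P$ are exactly the feasible points of $(QP)$, and all $s_j$ are at least $\frac12$ at these points.

If $P$ is nonempty, it is a simple polytope of dimension $n$. Each vertex $v$ has a *basis*, the set $S$ of the $n$ indices with $s_i(v)=0$. By the upper bound theorem [13], the number $\nu$ of vertices satisfies

$$
\nu\le 2\binom{N}{\lfloor n/2\rfloor}\le 2\,(18+9m/n)^{\lfloor n/2\rfloor}. \tag{2}
$$

Call a polytope $Y\subseteq P$ a *cell* if $z+(z'-z'')\in P$ for all $z,z',z''\in Y$. A vertex $x$ of the integer hull is the only integer point of any cell containing it. Indeed, for a second such point $x'$, both $x\pm(x-x')$ would be feasible.

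Our cells will be Macbeath regions. For $x\in P$ put

$$
M_\theta(x)=\{y:\ |a_j^T(y-x)|\le\theta s_j(x),\ j=1,\dots,N\}.
$$

Then $M_1(x)=P\cap(2x-P)$, and $M_{1/4}(x)$ is a cell. If $y\in M_{1/5}(x)$, then $s_j(y)\ge\frac45s_j(x)$ for all $j$. Hence

$$
y\in M_{1/5}(x)\ \Longrightarrow\ x\in M_{1/4}(y). \tag{3}
$$

We branch first on a basis $S$, and then on the numbers $\lfloor\log s_i(x)\rfloor$ for $i\in S$. A single slack can take a number of orders of magnitude that grows with $n$ and with the coefficients. The next theorem shows that few combinations occur at integer points.

**Theorem 1.** *Let $t_1,\dots,t_n$ be any real affine functions on $\mathbb R^n$. Call $(\lfloor\log t_1(x)\rfloor,\dots,\lfloor\log t_n(x)\rfloor)$ the pattern of $x$. The points of $X\cap\mathbb Z^n$ at which all $t_i$ are positive have at most*

$$
\Lambda=(1700\log D)^n
$$

*different patterns.*

We first prove a lemma. Let $\xi$ be uniform on $\Omega=X\cap\mathbb Z^n$, and put $T_i(r)=\lfloor t_i(\xi)/2^r\rfloor$ for $r\in\mathbb Z$. Note that $T_i(r)$ determines $T_i(r+1)$.

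For $k\in\mathbb Z^n$, the vector $T(k)=(T_1(k_1),\dots,T_n(k_n))$ partitions $\Omega$ into nonempty *$k$-classes*. We call its value on a class the *index* of that class. Let $h(k)=H(T(k))$ be its Shannon entropy.

**Lemma 1.** *If $k\le k'$ componentwise, then every $k'$-class is a union of at most $75^n\,2^{h(k)-h(k')}$ of the $k$-classes.*

**Proof.** Let $\bar t_i$ be the linear part of $t_i$. For $\alpha=1,2$ put

$$
B_\alpha(k)=\{d\in\mathbb Z^n:\ |d_i|\le\alpha(u_i-l_i),\ |\bar t_i(d)|\le\alpha2^{k_i},\ i=1,\dots,n\}.
$$

Some $k$-class has at least $D^n2^{-h(k)}$ points, and their differences lie in $B_1(k)$. So

$$
|B_1(k)|\ge D^n2^{-h(k)}. \tag{4}
$$

There are at least $2^{h(k')}$ of the $k'$-classes. At least a fraction $5^{-n}$ of them have indices congruent to one another modulo 5. Choose a point $x$ in each of these. Any two chosen points differ in some $t_i$ by more than $4\cdot2^{k_i'}$, so the sets $x+B_2(k')$ are disjoint. They lie in a box with at most $5^nD^n$ integer points. Hence

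$$
|B_2(k')|\le25^nD^n2^{-h(k')}. \tag{5}
$$

Now fix a $k'$-class and a point $x_0$ in it. At least a fraction $3^{-n}$ of its $k$-classes have indices congruent to one another modulo 3. Choose a point $x$ in each of these. The sets $x+B_1(k)$ are disjoint and lie in $x_0+B_2(k')$. So the number of $k$-classes in the fixed class is at most $3^n|B_2(k')|/|B_1(k)|$. Now apply (4) and (5). □

**Proof of Theorem 1.** Fix a finite interval $I$ of integers containing all entries of all patterns. To a pattern $k$ we assign three vectors $\ell,k^-,k^+$, one coordinate at a time.

Given $k_1^+,\dots,k_{i-1}^+$, put

$$
g_i(r)=H\big(T_i(r)\mid T_1(k_1^+),\dots,T_{i-1}(k_{i-1}^+)\big),\qquad r\in I.
$$

This function is nonincreasing. Let $\ell_i=\lfloor g_i(k_i)\rfloor$. Let $k_i^-$ and $k_i^+$ be the least and the greatest $r\in I$ with $\lfloor g_i(r)\rfloor=\ell_i$. Then $k^-\le k\le k^+$. By induction on $i$, the vector $\ell$ alone determines $k^-$ and $k^+$.

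The chain rule gives

$$
\sum_i\ell_i\le\sum_i g_i(k_i^+)=h(k^+)\le n\log D .
$$

So the number of possible vectors $\ell$ is at most $\binom{n+\lfloor n\log D\rfloor}{n}\le(2e\log D)^n$.

Entropy is subadditive and conditioning does not increase it. Therefore

$$
\begin{aligned}
h(k^-)-h(k^+)&=H\big(T(k^-)\mid T(k^+)\big)\\
&\le\sum_iH\big(T_i(k_i^-)\mid T_1(k_1^+),\dots,T_i(k_i^+)\big)\\
&=\sum_i\big(g_i(k_i^-)-g_i(k_i^+)\big)<n .
\end{aligned}
$$

Fix $\ell$, and consider the points whose patterns are assigned to it. They satisfy $0<t_i(x)<2^{k_i^++1}$, so they lie in at most $2^n$ of the $k^+$-classes. By Lemma 1 they lie in at most $2^n\cdot75^n\cdot2^n=300^n$ of the $k^-$-classes.

They also satisfy $t_i(x)\ge2^{k_i^-}$, so the $k^-$-class of such a point determines its pattern. The number of patterns is thus at most $(600e\log D)^n\le\Lambda$. □

For a basis $S$ and a vector $k\in\mathbb Z^S$, define

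$$
Z(S,k)=\{y\in P:\ s_i(y)\le2^{k_i+2},\ i\in S\}.
$$

The next theorem says that one basis and one pattern locate a feasible point up to $2^{O(n)}$ cells. Its proof uses the exponential tilt of [4] and a variant of the symmetrization inequality of Milman and Pajor [14]. Comparisons between caps and Macbeath regions are classical [3].

**Theorem 2.** *For every feasible point $x$ there is a basis $S$ such that, with $k_i=\lfloor\log s_i(x)\rfloor$ for $i\in S$,*

$$
M_{1/5}(x)\subseteq Z(S,k)\qquad\text{and}\qquad \operatorname{vol}M_{1/5}(x)\ge40^{-n}\operatorname{vol}Z(S,k).
$$

**Proof.** Since $x$ is interior to $P$, the function $w\mapsto\int_{P-x}e^{w^Tz}\,dz$ tends to infinity with $|w|$. Let it attain its minimum $J$ at $w$. Its gradient vanishes there, so the density $p(z)=e^{w^Tz}/J$ on $P-x$ has mean zero.

Let $\phi$ be the density of the average of two independent samples from $p$. It is log-concave, has mean zero, and is supported in $P-x$. Also

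$$
\phi(0)=2^n\int p(z)p(-z)\,dz=2^nJ^{-2}\operatorname{vol}M_1(x).
$$

Jensen's inequality and the nonnegativity of relative entropy give

$$
\ln\phi(0)\ge\int\phi\ln\phi\ge\int\phi\ln p=-\ln J .
$$

Hence $\operatorname{vol}M_1(x)\ge2^{-n}J$.

Let $v$ be a vertex maximizing $w^Ty$ over $P$, and let $S$ be its basis. Then $w$ is a nonnegative combination of the $a_i$ with $i\in S$. So $w^T(y-x)\ge0$ on the set

$$
Z_x=\{y\in P:\ s_i(y)\le s_i(x),\ i\in S\},
$$

and it follows that $\operatorname{vol}Z_x\le J$.

For $y\in Z(S,k)$, the point $v+(y-v)/4$ lies in $P$. Its slack in a constraint $i\in S$ is $s_i(y)/4\le2^{k_i}\le s_i(x)$, so it lies in $Z_x$. Therefore

$$
\operatorname{vol}Z(S,k)\le4^n\operatorname{vol}Z_x\le8^n\operatorname{vol}M_1(x)=40^n\operatorname{vol}M_{1/5}(x).
$$

Finally, every $y\in M_1(x)$ lies in $P$ and satisfies $s_i(y)\le2s_i(x)<2^{k_i+2}$ for $i\in S$. This gives the inclusion. □

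**Theorem 3.** *The convex hull of the feasible points of $(QP)$ has at most*

$$
40^n\nu\Lambda\le C^n(2+m/n)^{\lfloor n/2\rfloor}(\log D)^n
$$

*vertices.*

**Proof.** Assign to each vertex $x$ of the hull a pair $(S,k)$ by Theorem 2. By Theorem 1 at most $\nu\Lambda$ pairs occur.

The regions $M_{1/5}(x)$ of different vertices are disjoint. Otherwise, by (3), two vertices would lie in one cell. So Theorem 2 allows at most $40^n$ vertices for each pair. The inequality in the statement follows from (2). □

## 3. A prototype Branch and Bound algorithm

We now describe the work on one cell $Y$. Put $q(d)=d^TQd$. The tangent function of $f$ at $z$ is

$$
f_z(x)=f(z)+\nabla f(z)^T(x-z)=f(x)-q(x-z).
$$

We apply Kelley's cutting plane method [11] over the integers, although $f$ is not convex. Start from any $x_0\in Y\cap\mathbb Z^n$. For $t\ge1$, let $x_t$ attain

$$
\eta_t=\min_{x\in Y\cap\mathbb Z^n}\ \max_{i<t}f_{x_i}(x). \tag{6}
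$$

This is an integer linear program in $n+1$ variables.

Choose an integer $R=O(L)$ such that any two values of $f$ on $X$ differ by less than $2^R$. Put $T=76^nR$, and let $f^*$ be the optimal value of $(QP)$.

**Theorem 4.** *If the cell $Y$ contains an optimal solution of $(QP)$, then $\eta_t\le f^*$ for all $t$, and one of $x_0,\dots,x_T$ is optimal.*

**Proof.** Let $x^*\in Y$ be optimal, and put $K=Y-Y$. For $d\in K\cap\mathbb Z^n$ both points $x^*\pm d$ are feasible, so

$$
2q(d)=f(x^*+d)+f(x^*-d)-2f(x^*)\ge0. \tag{7}
$$

In particular $f_{x_i}(x^*)\le f^*$ for all $i$, which gives $\eta_t\le f^*$. Since $f_{x_i}(x_t)\le\eta_t$ for $i<t$, we obtain

$$
q(x_t-x_i)\ge f(x_t)-f^*\qquad(i<t). \tag{8}
$$

By (7) and the parallelogram identity, all integer vectors $d,e\in\frac12K$ satisfy

$$
q(d\pm e)\le2q(d)+2q(e). \tag{9}
$$

Suppose that none of $x_0,\dots,x_T$ is optimal. Then the gaps $f(x_t)-f^*$ lie in $[1,2^R)$, and by (8) the points are distinct. By the pigeonhole principle, more than $19^n$ of them are congruent modulo 4 and have their gaps in one interval $[G,2G)$.

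Let $x,x'$ be two of these. Their midpoint is feasible and has value

$$
\tfrac12\big(f(x)+f(x')\big)-\tfrac14q(x-x')\ge f^*.
$$

Together with (8), this gives $G\le q(x-x')<8G$.

Subtract one of these points from all of them and divide by 4. We obtain a set $W\subseteq\frac14K\cap\mathbb Z^n$ with $0\in W$ and $|W|>19^n$. With $\gamma=G/16$, it satisfies

$$
\gamma\le q(w-w')<8\gamma\qquad\text{for distinct }w,w'\in W.
$$

Define the finite sets

$$
E_1=\{d\in\tfrac14K\cap\mathbb Z^n:q(d)\le\gamma/5\},\qquad E_2=\{d\in\tfrac12K\cap\mathbb Z^n:q(d)\le17\gamma\}.
$$

Both contain 0. By (9), a difference of two elements of $E_1$ has $q\le4\gamma/5$. So the translates $w+E_1$, $w\in W$, are disjoint. By (9) again they lie in $E_2$. Hence $|W|\,|E_1|\le|E_2|$.

On the other hand, some residue class modulo 19 contains at least $19^{-n}|E_2|$ elements of $E_2$. Fix one such element $d_0$. For every $d\in E_2$ in this class, $(d-d_0)/19$ is an integer vector in $\frac1{19}K$. By (9), its value of $q$ is at most $68\gamma/361<\gamma/5$, so it lies in $E_1$.

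Thus $|E_2|\le19^n|E_1|$ and $|W|\le19^n$, a contradiction. □

**The prototype Branch and Bound algorithm**

**Step 1.** Find a feasible point by integer linear programming. If there is none, report infeasibility and stop. Otherwise make it the incumbent $\bar x$, and list the bases of $P$ by searching its edge graph.

**Step 2.** For each basis $S$, branch successively on the values $k_i=\lfloor\log s_i(x)\rfloor$, $i\in S$. Delete every node that contains no feasible integer point.

**Step 3.** For each surviving leaf $(S,k)$, draw $4\cdot40^n$ independent points $y$ from $Z(S,k)$, with sampling error $\eta=\frac12 40^{-n}$. Process each cell $Y=M_{1/4}(y)$ as follows.

* **3.1.** If $Y$ contains no integer point, delete it.
* **3.2.** Otherwise compute $x_0,x_1,\dots$ by (6), replacing $\bar x$ whenever a better point appears. Delete $Y$ as soon as $\eta_t\ge f(\bar x)$ or $t=T$.

**Step 4.** Output $\bar x$.

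**Remark 1.** On a cell that contains no optimal solution, $\eta_t$ need not be a valid lower bound. This is harmless, since such a cell may be deleted at any time.

**Theorem 5.** *The algorithm decides feasibility correctly. On a feasible instance it returns an optimal solution with probability at least $2/3$. Its running time is $\nu\,(C\log D)^nL^{O(1)}$, and hence is bounded by (1).*

**Proof.** Let $x^*$ be optimal, and take $(S,k)$ from Theorem 2. This leaf survives Step 2. Each sample from $Z(S,k)$ lies in $M_{1/5}(x^*)$ with probability at least $\frac1240^{-n}$. So some sample does with probability at least $1-e^{-2}>2/3$, and by (3) its cell contains $x^*$.

If this cell is deleted because $\eta_t\ge f(\bar x)$, then $f(\bar x)\le f^*$ by Theorem 4. Otherwise Theorem 4 shows that an optimal point is generated in it.

For each basis, a surviving node of Step 2 extends to the pattern of a feasible point. By Theorem 1 there are at most $\Lambda$ surviving nodes at each depth, and each has $O(L)$ children. Step 3 processes at most $4\cdot40^n\nu\Lambda$ cells, with at most $T+1$ integer linear programs for each.

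Every one of these programs has at most $n+1$ variables and size $2^{O(n)}L^{O(1)}$, so it is solved in time $2^{O(n)}L^{O(1)}$. Each sample takes time of the same form. Listing the bases takes time $\nu L^{O(1)}$. Multiplying these bounds and using (2) completes the proof. □

Repetition makes the error probability exponentially small. We can now compare the algorithm with complete enumeration, which examines $D^n$ points.

**Theorem 6.** *For each $\delta\in(0,2]$ there is a constant $D_\delta$ with the following property. For all $n$, all $D\ge D_\delta$ and all $m\le nD^{2-\delta}$, the algorithm runs in time $D^{(1-\delta/3)n}L^{O(1)}$. If $m=O(n)$, it runs in time $2^{O(n)}(\log D)^nL^{O(1)}$ for every $D\ge2$.*

**Proof.** For large $D$ we have $C(2+D^{2-\delta})^{1/2}\log D\le D^{1-\delta/3}$. Both claims now follow from (1). □

## 4. Deterministic algorithm

Sampling can be avoided at the price of a larger power of $m/n$. For $k\in\mathbb Z_{\ge0}^N$, consider the polytope of [5],

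$$
Y_k=\{y:\ 2^{k_j}\le b_j+1-a_j^Ty\le2^{k_j+1}-1,\ j=1,\dots,N\}.
$$

These polytopes are pairwise disjoint and cover the feasible points. On $Y_k$, the quantity $b_j-a_j^Ty$ is at least $2^{k_j}-1$ and varies by at most $2^{k_j}-1$. So $Y_k$ is a cell.

The deterministic algorithm branches on $k_1,\dots,k_N$ in turn and deletes nodes without feasible integer points. It applies Step 3.2 to every surviving leaf $Y_k$.

**Theorem 7.** *The deterministic algorithm solves $(QP)$ in time $\big(C(2+m/n)\log D\big)^nL^{O(1)}$.*

**Proof.** Correctness follows from Theorem 4. To count the leaves, let $Y_k$ contain an integer point, and choose a vertex of $Y_k$. This vertex is determined by three pieces of data:

* a set $S$ of $n$ indices with linearly independent $a_j$;
* the numbers $k_j$ for $j\in S$;
* a choice of the lower or the upper inequality for each $j\in S$.

The vertex determines $k$, because the polytopes are disjoint. For fixed $S$, the vector $(k_j)_{j\in S}$ is the pattern of an integer point for the functions $b_j+1-a_j^Tx$, $j\in S$.

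By Theorem 1 there are therefore at most $\binom Nn2^n\Lambda$ surviving leaves, and at most as many surviving nodes at each depth. The time bound follows as in Theorem 5, since $\binom Nn\le(e(2+m/n))^n$. □

**Remark 2.** The same time bounds hold for a concave objective given by a polynomial-time evaluation oracle. Some vertex of the integer hull is optimal, and it is the only integer point in its cell. So one evaluation per cell suffices.

**Corollary 1.** *Suppose that $(QP)$ has $p$ further continuous variables with finite bounds, that the objective is any quadratic function of all the variables, and that $m=O(n+p)$. Then it can be solved deterministically in time $2^{O(n+p)}(\log D)^nL^{O(1)}$.*

**Proof.** We use the standard active set argument [16]. Take an optimal solution $(x^*,y^*)$ whose set of active constraints is maximal for this $x^*$. Let $E$ be the space of directions in the continuous variables that keep these constraints active.

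On $y^*+E$ the objective is stationary at $y^*$ and has a positive semidefinite Hessian. The Hessian is in fact definite on $E$. Otherwise the objective would be constant along a line, which we could follow until another constraint became active.

Choose a maximal subset of the active constraints whose $y$-parts are linearly independent. These equations and the stationarity conditions define $y$ as an affine function of $x$, with value $y^*$ at $x^*$.

Enumerate the at most $2^{m+2p}$ subsets of constraints, keeping those for which this system defines $y$ uniquely. Substitution turns each into an instance of $(QP)$ with at most $m+2p$ constraints, whose solutions are feasible for the original problem. One of these instances attains the optimum. Apply Theorem 7, noting that $(2+(m+2p)/n)^n=2^{O(n+p)}$. □

The following two problems show that the dependence on $m/n$ and on $\log D$ cannot be removed from Theorem 3. Both have separable objectives, as in [19]. In each, we take $n/2$ independent copies of a planar problem.

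**Problem 1.** This is the parabola construction also used in [9]:

$$
\min\ y-x^2\quad\text{s.t.}\quad y\ge(2i+1)x-i(i+1),\ \ i=0,\dots,r-1,\qquad 0\le x\le r,\quad 0\le y\le r^2 .
$$

At integer points the constraints say that $y\ge x^2$. The optimal solutions are the points $(i,i^2)$, and each is a vertex of the integer hull. The product has $m=rn/2$, $D\le r^2+1$, and at least $(1+2m/n)^{n/2}$ vertices. So the exponent of $m/n$ in Theorem 3 is optimal for even $n$.

**Problem 2.** Let $D\ge8$ be an integer, and let $\alpha$ be the least fraction exceeding $\sqrt2$ whose numerator and denominator lie in $[1,D]$. Consider

$$
\min\ x^2-2y^2\quad\text{s.t.}\quad x\ge\alpha y,\qquad 1\le x,y\le D .
$$

Every feasible integer point satisfies $x\ge\sqrt{2y^2+1}$. Equality holds at the points with $x+y\sqrt2=(3+2\sqrt2)^i$, $1\le i\le\lfloor\frac13\log D\rfloor$. These points are optimal, and by strict convexity they are vertices of the integer hull. The product has $m=n/2$ and at least $\lfloor\frac13\log D\rfloor^{n/2}$ vertices. So a factor $(\log D)^{\Omega(n)}$ is necessary. In fixed dimension, Bárány, Howe and Lovász [2] obtain the exponent $n-1$ in terms of the encoding length.

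These examples bound the number of cells, and the time needed to list all optimal solutions, from below. They are not lower bounds for finding one optimal solution.

## 5. Discussions and conclusions

For nonconvex integer quadratic programs with $O(n)$ constraints, Branch and Bound can replace the $D$ values of each variable by $O(\log D)$ in the running time. This holds uniformly in the dimension and in the coefficients. The reason is that the integer points of a box realize few orders of magnitude of the slacks, and that tangent cuts find an optimum after $2^{O(n)}L$ steps in any cell that contains one.

The constants are large, and we make no claim of practical efficiency. The bound (1) gives no improvement over enumeration for small $D$, in particular for 0–1 problems, or when $m\ge nD^2$. It remains to be seen whether the exponent $\lfloor n/2\rfloor$ can be attained deterministically. Another question is whether an exponential saving, uniform in $n$, persists for $m\le nD^k$ with arbitrary fixed $k$.
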